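\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\fin}{\hfill$\Box$\medskip}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\Large\textbf{On the best possible rate in spatial functional linear regression with rough curves}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} A scalar response depends linearly on a random curve, and both are observed at $N=n^d$ lattice sites. The error bounds of Crambes, Kneip and Sarda and of Bouka, Dabo-Niang and Nkiet for the smoothing spline estimator of the slope contain a term $N^{-(2q+1)/2}$, where $q$ measures the regularity of the curves. We show that this term cannot in general be removed, and we determine by how much it can be lowered. Suppose that $0<q<1$, that the slope has $m$ square integrable derivatives, that curves and noise are bounded and independent of each other, that the principal component scores satisfy the variance condition of those papers, and that the field is stationary and strongly mixing of polynomial order $\theta>d$. Then the minimax rate in probability for the squared covariance semi-norm is $N^{-a}$, with
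\[
a=\min\left\{\frac{2m+2q+1}{2m+2q+2},\ \max\left(\frac{2q+1}{2},\frac{\theta}{\theta+d}\right)\right\}.
\]
For densely sampled curves the spline attains this rate, also in prediction at a sufficiently distant site. The lower bound holds even for curves that are second order stationary in their argument and uncorrelated across sites. For independent curves that need not be bounded, we construct one fixed law under which no estimator improves on the exponent $(2q+1)/2$ for all infinitely differentiable slopes.

\section{Introduction}

\noindent Let a real field $(Y_\bi)$ and a field of random curves $(X_\bi)$ be linked by
\begin{equation}\label{model}
Y_\bi=\beta_0+\int_0^1\beta(t)X_\bi(t)\,dt+\epsilon_\bi,\qquad \bi\in\Z^d,
\end{equation}
and observed on $\mathcal I_n=\{1,\dots,n\}^d$. Put $N=n^d$. Suppose that $\beta$ has $m$ derivatives and that the curves can be approximated in dimension $r$ with error $r^{-q}$, and put $s=2m+2q+1$. For bounded fields that are mixing of polynomial order $\theta>d$, Bouka, Dabo-Niang and Nkiet \cite[Corollary 1]{bdn} bound the error of the smoothing spline with parameter $\rho$, in the covariance semi-norm, by
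\begin{equation}\label{old}
\|\widehat\beta-\beta\|_\Gamma^2=O_p\left(\rho+\frac{\ln n}{N\rho^{1/s}}+N^{-(2q+1)/2}\right).
\end{equation}
This extends Theorem 3 of Crambes, Kneip and Sarda \cite{cks}, which has independent errors and no logarithm. Up to the logarithm, the first two terms balance at the classical rate $N^{-s/(s+1)}$. The third term depends neither on $\rho$ nor on the smoothness of $\beta$, and it dominates for small $q$. It arises when the empirical covariance is replaced by the true one, so it might be taken for a defect of the proof.

Several results point in that direction. The lower bounds in \cite{cks,cj,cy} are of the classical type. Rates of that type are attained for independent data when all linear functionals of the curve have bounded kurtosis \cite{cy}, or when the curves are bounded \cite{gss}. For mixing sequences, \cite{kxcw} works under a sixth moment condition on all linear functionals, and \cite{sl} gives mixing conditions that suffice for nearly optimal kernel ridge regression. In the other direction, \cite{nag} shows that least squares regression with Markovian data can lose a factor equal to the mixing time. We know of no earlier lower bound that accounts for the third term of (\ref{old}).

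We prove that, under the assumptions of \cite{bdn} in the quantitative form of Section 3, the best possible third term is
\[
\varphi_N=\min\left(N^{-(2q+1)/2},\,N^{-\theta/(\theta+d)}\right).
\]
The spline satisfies (\ref{old}) with this term and without the logarithm, and no estimator has a worst-case error of smaller order than $\varphi_N$. In particular, the third term of (\ref{old}) is sharp when $q<1/2$ and $d<\theta\le d(1+2q)/(1-2q)$. Its exponent is also sharp for independent observations under the assumptions of \cite{cks}, for every $q\in(0,1)$.

The reason is that the variance condition of \cite{cks,bdn} tests the curves only against eigenfunctions. We build a field in which the coefficient of one smooth function is negligible except on rare clusters of sites, which the sample is likely to miss. That function is spread over about $\sqrt N$ eigenfunctions, so that no single score reveals the clusters. The main difficulty is to do this with a covariance of the form $g(|t-t'|)$, which \cite{bdn} requires for prediction and which does not let us choose the eigenfunctions freely. Lemma \ref{spread} shows that arbitrarily small stationary perturbations produce the required spreading.

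Section 2 recalls the estimator. Section 3 contains the assumptions and the results, and Section 4 illustrates the rates. All proofs are in Section 5.

\section{The smoothing spline estimator}

\noindent Write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2([0,1])$; for operators, $\|\cdot\|$ is the operator norm. Let $W$ be the Sobolev space with norm $\|f\|_W^2=\|f\|^2+\|f^{(m)}\|^2$. The curves are recorded at $t_j=j/p$, $j=1,\dots,p$, where $p\ge m$, and we put $\ip{f}{x}_p=p^{-1}\sum_jf(t_j)x(t_j)$. Let $P_f$ be the polynomial of degree less than $m$ that fits $f$ at these points by least squares. The estimator $\widehat\beta$ of \cite{cks,bdn} minimizes over $f\in W$ the criterion
\begin{equation}\label{crit}
\frac1N\sum_{\bi\in\mathcal I_n}\left(Y_\bi-\overline Y-\ip{f}{X_\bi-\overline X}_p\right)^2+\rho J(f),\qquad J(f)=\ip{P_f}{P_f}_p+\|f^{(m)}\|^2.
\end{equation}
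It is a natural spline, whose matrix form is given in \cite[Section 2]{cks}. As in those papers, $\widehat\beta_0=\overline Y-\ip{\widehat\beta}{\overline X}$.

\section{Assumptions and main results}

\subsection{Assumptions}

\noindent Fix integers $d,m\ge1$ and real numbers $0<\kappa\le q<1$, $\theta>d$ and $M\ge1$. Let $X$ have the common law of the curves, let $\Gamma$ be its covariance operator, and put $\|f\|_\Gamma^2=\ip{\Gamma f}{f}$.

\begin{assumption}\label{a1}
$\|\beta\|_W\le M$.
\end{assumption}

\begin{assumption}\label{a2}
$X$ has continuous paths, and $\E|X(t)-X(t')|^2\le M|t-t'|^{2\kappa}$ for all $t,t'$.
\end{assumption}

\begin{assumption}\label{a3}
For each $r\ge1$, some $r$-dimensional space of functions $\mathcal L_r\subset L^2([0,1])$ satisfies $\E\inf_{f\in\mathcal L_r}\sup_t|X(t)-f(t)|^2\le Mr^{-2q}$.
\end{assumption}

\begin{assumption}\label{a4}
For some orthonormal basis $(\zeta_j)$ of eigenfunctions of $\Gamma$, with eigenvalues $\lambda_j$, and for all $n,j,\ell$,
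\[
\Var\left(\frac1N\sum_{\bi\in\mathcal I_n}\ip{X_\bi-\E X}{\zeta_j}\ip{X_\bi-\E X}{\zeta_\ell}\right)\le\frac MN\lambda_j\lambda_\ell .
\]
\end{assumption}

\noindent Let $\alpha(\mathcal U,\mathcal V)$ be the supremum of $|\p(A\cap B)-\p(A)\p(B)|$ over $A\in\mathcal U$ and $B\in\mathcal V$, and put
\[
\alpha_{1,\infty}(u)=\sup_\bi\,\alpha\big(\sigma(X_\bi,Y_\bi),\,\sigma(X_\bj,Y_\bj:\|\bj-\bi\|_2\ge u)\big).
\]

\begin{assumption}\label{a5}
The noise field is centered and independent of the field of curves, and $|\epsilon_\bi|\le M$ almost surely.
\end{assumption}

\begin{assumption}\label{a6}
The field $(X_\bi,Y_\bi)$ is strictly stationary, and $\alpha_{1,\infty}(u)\le Mu^{-\theta}$ for $u\ge1$.
\end{assumption}

\begin{assumption}\label{a7}
$\|X\|\le M$ almost surely.
\end{assumption}

\begin{assumption}\label{a8}
$\operatorname{Cov}(X_\bi(t),X_\bj(t'))=g(|t-t'|)\,\varPsi(\|\bi-\bj\|_2)$, where $g>0$ and $\varPsi\ge0$ is nonincreasing, with $\varPsi(0)=1$ and $\sum_{u\ge1}u^{d-1}\varPsi(u)<\infty$.
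\end{assumption}

\noindent These are Assumptions 1--8 of \cite{bdn} with a common constant, with two qualifications. Assumption \ref{a2} is a mean square condition, which implies the one in \cite{bdn} by Chebyshev's inequality. Also, $\varPsi$ is not required to decrease strictly. In our examples $\varPsi(u)=0$ for $u>0$, and the paths are $q$-H\"older with a square integrable H\"older constant, so they also satisfy the pathwise condition (A.2) of \cite{cks}.

Let $\mathcal P$ be the class of models (\ref{model}) satisfying Assumptions \ref{a1}--\ref{a7}. Let $\mathcal P^\circ$ be the subclass in which Assumption \ref{a8} holds, the errors are i.i.d., and Assumption \ref{a4} holds for \emph{every} orthonormal basis of eigenfunctions. We prove the upper bounds on $\mathcal P$ and the minimax lower bounds on $\mathcal P^\circ$. We say that $Z_n=O_p(z_n)$ uniformly on $\mathcal P$ if $\sup_n\sup_{\mathcal P}\p(|Z_n|>Az_n)\to0$ as $A\to\infty$. The positive constants $c,C$ depend only on the fixed parameters and may change from line to line.

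\subsection{The results}

\noindent Recall that $s=2m+2q+1$, and put $r_N=\max\big(N^{-s/(s+1)},\varphi_N\big)$.

\begin{thm}\label{upper}
If $Np^{-2\kappa}\le M$ and $1/N\le\rho\le1$, then, uniformly on $\mathcal P$,
\[
\|\widehat\beta-\beta\|_\Gamma^2=O_p\left(\rho+\frac1{N\rho^{1/s}}+\varphi_N\right).
\]
For $\rho=N^{-s/(s+1)}$, a choice that does not involve $\theta$, this is $O_p(r_N)$.
\end{thm}

\noindent From now on $M\ge M_0$, where $M_0$ is a large enough constant depending only on $d,q,\theta$. In the lower bounds, an estimator $\widetilde\beta$ may use the entire curves at the sites of $\mathcal I_n$, and it may know the law of the field $(X_\bi,\epsilon_\bi)$. The next theorem is the main result.

\begin{thm}\label{lower}
There is $c>0$ such that, for every $n$,
\[
\inf_{\widetilde\beta}\ \sup_{\mathcal P^\circ}\ \p\left(\|\widetilde\beta-\beta\|_\Gamma^2\ge c\,r_N\right)\ge\frac14 .
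\]
\end{thm}

\noindent Comparing exponents gives three regimes.

\begin{cor}\label{phase}
The minimax rate in probability is $r_N$, on both $\mathcal P$ and $\mathcal P^\circ$. If $(1-2q)(m+q+1)\le1$, then $r_N=N^{-s/(s+1)}$ for all $\theta>d$. Otherwise
\[
r_N=\begin{cases}
N^{-(2q+1)/2}&\text{if } d<\theta\le d\,\frac{1+2q}{1-2q},\\[2pt]
N^{-\theta/(\theta+d)}&\text{if } d\,\frac{1+2q}{1-2q}\le\theta\le ds,\\[2pt]
N^{-s/(s+1)}&\text{if }\theta\ge ds.
\end{cases}
\]
\end{cor}

\noindent The unfavourable law in Theorem \ref{lower} depends on $n$, whereas (\ref{old}) concerns a fixed law. The term $\varphi_N$ persists for a fixed law and a fixed infinitely differentiable slope, along a subsequence and up to a factor that tends to zero as slowly as we please.

\begin{thm}\label{fixed}
Let $(\omega_n)$ be any positive sequence tending to $0$.

\noindent(i) There is one law of $(X_\bi,\epsilon_\bi)_{\bi\in\Z^d}$ with the following property. For every sequence of estimators $\widetilde\beta_n$ there is $\beta\in C^\infty([0,1])$ such that the model belongs to $\mathcal P^\circ$ and
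\[
\limsup_{n\to\infty}\p\left(\|\widetilde\beta_n-\beta\|_\Gamma^2\ge\omega_n\varphi_N\right)\ge\frac13 .
\]
(ii) If Assumption \ref{a7} is omitted from the definition of $\mathcal P^\circ$, the same holds with i.i.d.\ observations and with $N^{-(2q+1)/2}$ in place of $\varphi_N$.
\end{thm}

\noindent For $d=1$, the model in (ii) satisfies conditions (A.1)--(A.4) of \cite{cks}. Hence, for $0<q<1$, the exponent of the last term in Theorem 3 of that paper cannot be improved, for splines or for any other estimator.

We turn to prediction of $Y^*_{\bi_0}=\beta_0+\ip{\beta}{X_{\bi_0}}$ at a non-visited site $\bi_0$, at Euclidean distance $\delta_n\ge1$ from $\mathcal I_n$. Following \cite{bdn}, the error of a pair of estimators is
\[
\mathcal E(\widetilde\beta_0,\widetilde\beta)=\E\left(\big(\widetilde\beta_0+\ip{\widetilde\beta}{X_{\bi_0}}-Y^*_{\bi_0}\big)^2\,\middle|\,\widetilde\beta_0,\widetilde\beta\right).
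\]

\begin{thm}\label{pred}
If $Np^{-2\kappa}\le M$ and $\rho=N^{-s/(s+1)}$, then $\mathcal E(\widehat\beta_0,\widehat\beta)=O_p(r_N+\delta_n^{-\theta})$ uniformly on $\mathcal P$. If $\delta_n\ge\sqrt d\,r_N^{-1/\theta}$, this bound is $O_p(r_N)$ and is optimal:
\[
\inf_{\widetilde\beta_0,\widetilde\beta}\ \sup_{\mathcal P^\circ}\ \p\left(\mathcal E(\widetilde\beta_0,\widetilde\beta)\ge c\,r_N\right)\ge\frac14 .
\]
\end{thm}

\noindent Theorem 2 of \cite{bdn} gives the rate $N^{-1/(s+1)}$ when $2q>1$, $\sum_j\lambda_j^{1/4}<\infty$ and $\delta_n\ge\lfloor n^{2d/\theta}\rfloor$. Theorem \ref{pred} needs neither of the first two conditions, and $r_N^{-1/\theta}\le n^{d/\theta}$. Our comparisons refer to the arXiv version of \cite{bdn}. We have not consulted its later journal version, and we claim no priority for the classical prediction rate when $2q>1$.

\section{A numerical illustration}

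\noindent Table 1 gives the exponent $a$ in $r_N=N^{-a}$ for cubic splines on a planar grid ($m=d=2$). The entries are computed from Corollary \ref{phase}; they are not simulated.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$q$&$\theta=2.5$&$\theta=4$&$\theta=6$&$\theta=10$&$\theta=12$&$s/(s+1)$\\\hline
0.10&0.600&0.667&0.750&0.833&0.839&0.839\\\hline
0.25&0.750&0.750&0.750&0.833&0.846&0.846\\\hline
0.30&0.800&0.800&0.800&0.833&0.848&0.848\\\hline
0.75&0.867&0.867&0.867&0.867&0.867&0.867\\\hline
\end{tabular}

\medskip
\textbf{Table 1:} Minimax exponents
\end{center}

\noindent For $q=1/4$, faster mixing brings no gain until $\theta=6$, and the classical rate is reached at $\theta=11$. The classical rate holds for all $\theta>2$ exactly when $q\ge(\sqrt{41}-5)/4\approx0.351$.

\section*{Conclusion}

\noindent Under Assumptions \ref{a1}--\ref{a7}, the logarithm in (\ref{old}) can be removed and the third term can be lowered to $\varphi_N$, but no further. A smoother slope, a known design law and a separable stationary covariance do not remove this term. For sufficiently rough curves, spatial dependence can therefore change the optimal rate even when the errors are independent and the curves at distinct sites are uncorrelated.

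\section{Proofs}

\subsection{A useful lemma}

\noindent We use the covariance inequality of Dehling and Philipp \cite{dp}: if $U,V$ take values in a separable Hilbert space, with norms almost surely at most $K_1,K_2$, then
\begin{equation}\label{cov}
|\E\ip UV-\ip{\E U}{\E V}|\le c_0K_1K_2\,\alpha(\sigma(U),\sigma(V)),
\end{equation}
where $c_0$ is an absolute constant. Put $\xi_\bi=X_\bi-\E X$ and $\boldsymbol\epsilon=(\epsilon_\bi)_{\bi\in\mathcal I_n}$. Since $\theta>d$, the series $\sum_{\bi\ne\mathbf 0}\|\bi\|_2^{-\theta}$ converges. Summing (\ref{cov}) along rows therefore gives, on $\mathcal P$,
\begin{equation}\label{short}
\|\E\,\boldsymbol\epsilon\boldsymbol\epsilon^T\|\le C,\qquad \E\,\overline\epsilon^{\,2}+\E\|\overline\xi\|^2\le C/N .
\end{equation}
Let $\widehat\Gamma=N^{-1}\sum_{\bi\in\mathcal I_n}\xi_\bi\otimes\xi_\bi$. Using the basis $e_1=1$, $e_j(t)=\sqrt2\cos(\pi(j-1)t)$ for $j\ge2$, define
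\[
\|f\|_*^2=\sum_{j\ge1}(1+2\ln j)\ip f{e_j}^2,\qquad
R_n=\sup_{\|f\|_*\le1}\left(\|f\|_\Gamma^2-4\ip{\widehat\Gamma f}f\right).
\]

\begin{lem}\label{compare}
$R_n=O_p(\varphi_N)$ uniformly on $\mathcal P$.
\end{lem}

\noindent The first half of the proof is a short form of the argument of \cite{cks}. The second combines the matrix exponential potential of \cite{aw,trw} with the use of regret bounds on well separated subsamples, as in \cite{ad,acn}.

\medskip
\noindent\textit{Proof.} We first show that $R_n=O_p(N^{-(2q+1)/2})$. By Assumption \ref{a3}, the sum of all but the $r$ largest eigenvalues of $\Gamma$ is at most $Mr^{-2q}$. Also $\tr\Gamma\le M^2$. Hence $\sum_j\lambda_j/(\lambda_j+\tau)\le C\tau^{-1/(2q+1)}$ for all $\tau>0$. Let $\Xi=(\Gamma+\tau)^{-1/2}(\Gamma-\widehat\Gamma)(\Gamma+\tau)^{-1/2}$. By Assumption \ref{a4}, its Hilbert--Schmidt norm satisfies
\[
\E\|\Xi\|_{HS}^2\le\frac MN\Big(\sum_j\frac{\lambda_j}{\lambda_j+\tau}\Big)^2\le\frac CN\,\tau^{-2/(2q+1)} .
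\]
If $\|\Xi\|\le1/2$, then $\Gamma\preceq2\widehat\Gamma+\tau$, so $R_n\le\tau$. Thus $\p(R_n>\tau)\le C\tau^{-2/(2q+1)}/N$, as required.

It remains to show that $\E R_n\le CN^{-\theta/(\theta+d)}$; note that $R_n\ge0$. After rescaling, assume $\|\xi_\bi\|\le1$. By density and monotone convergence, it suffices to bound the supremum over $f\in\operatorname{span}(e_1,\dots,e_D)$ uniformly in $D$. Let $x_\bi\in\R^D$ collect the first $D$ coordinates of $\xi_\bi$, and let $G=\E x_\bi x_\bi^T$.

Split $\mathcal I_n$ into at most $L^d$ residue classes modulo an integer $L$. Fix a class $\{\bi_1,\dots,\bi_k\}$, and put
\[
P_a=x_{\bi_a}x_{\bi_a}^T,\qquad H_a=\frac G{16}-\frac{P_a}4,\qquad A_a=-\operatorname{diag}(2\ln j)_{j\le D}+\sum_{b\le a}H_b .
\]
Since $0\preceq G,P_a\preceq I$, we have $\|H_a\|\le1$ and $H_a^2\preceq G/128+P_a/8$. Therefore
\[
e^{H_a}-I\preceq H_a+H_a^2\preceq(G-P_a)/8 .
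\]
Let $F_a=\ln(1+\tr e^{A_a})$ and $U_a=e^{A_a}/(1+\tr e^{A_a})$. The Golden--Thompson inequality, $\tr e^{A+H}\le\tr(e^Ae^H)$ for symmetric $A,H$, gives
\[
F_a-F_{a-1}\le\tr\big(U_{a-1}(e^{H_a}-I)\big)\le\tfrac18\tr\big(U_{a-1}(G-P_a)\big).
\]
The matrices $U_{a-1}$ and $P_a$ have Hilbert--Schmidt norm at most $1$, and $U_{a-1}$ depends only on sites at distance at least $L$ from $\bi_a$. By (\ref{cov}), the right side has expectation at most $CL^{-\theta}$. As $F_0\le\ln(1+\pi^2/6)<1$, we obtain $\E F_k\le1+CkL^{-\theta}$.

Now $F_k$ is nonnegative and exceeds the largest eigenvalue of $A_k$. For $f$ in the span with $\|f\|_*\le1$, it follows that
\[
\sum_{a\le k}\left(\|f\|_\Gamma^2-4\ip{\xi_{\bi_a}}f^2\right)\le16(1+F_k).
\]
Summing over the classes gives $\E R_n\le C(L^d/N+L^{-\theta})$. Take $L=\lceil N^{1/(\theta+d)}\rceil$.\fin

\subsection{Proof of Theorem \ref{upper}}

\noindent The form $J$ is equivalent to $\|\cdot\|_W^2$, uniformly in $p\ge m$. Indeed, $f$ differs from its Taylor polynomial of degree $m-1$ by at most $\|f^{(m)}\|$ in supremum norm, and the discrete and continuous norms are uniformly equivalent on such polynomials. We give $W$ the Hilbert norm $J^{1/2}$, and $\R^N$ the norm $|z|_N^2=z^Tz/N$. Define $S,S_0:W\to\R^N$ by
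\[
(Sf)_\bi=\ip f{X_\bi-\overline X}_p,\qquad (S_0f)_\bi=\ip f{X_\bi-\overline X}.
\]
Let $x^{[p]}$ be the step function equal to $x(t_j)$ on $(t_j-1/p,t_j]$. Then
\[
|\ip fx-\ip fx_p|\le p^{-1}\|f'\|\,\|x\|+\|f\|_\infty\|x-x^{[p]}\|,
\]
so Assumptions \ref{a2} and \ref{a7} give
\begin{equation}\label{disc}
\E\|S-S_0\|_{HS}^2\le Cp^{-2\kappa}\le C\rho .
\end{equation}
Put $K=S^*S+\rho$. The adjoint $S^*$ annihilates constant vectors. The normal equations of (\ref{crit}) thus give $\chi:=\widehat\beta-\beta=\chi_1+\chi_2$, where
\[
\chi_1=K^{-1}\big(S^*(S_0-S)\beta-\rho\beta\big),\qquad \chi_2=K^{-1}S^*\boldsymbol\epsilon .
\]
For every $f$ we have $J(K^{1/2}f)=|Sf|_N^2+\rho J(f)$. By (\ref{short}), (\ref{disc}) and the independence of noise and curves,
\begin{align*}
\E J(K^{1/2}\chi_1)&\le2\,\E|(S_0-S)\beta|_N^2+2\rho J(\beta)\le C\rho,\\
\E J(K^{1/2}\chi_2)&\le CN^{-1}\,\E\tr(SK^{-1}S^*).
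\end{align*}
If $s_j$ are the singular values of $S$, this trace equals $\sum_js_j^2/(s_j^2+\rho)$. It is therefore at most $\operatorname{rank}F+\rho^{-1}\|S-F\|_{HS}^2$ for any operator $F:W\to\R^N$.

Let $\Pi$ be the $L^2$ projection on $\mathcal L_r$, and $\Pi'$ the projection on piecewise polynomials of degree less than $m$ on $r$ equal intervals. Then $\|f-\Pi'f\|\le r^{-m}\|f^{(m)}\|$. Define $F$ by
\[
((S_0-F)f)_\bi=\ip{f-\Pi'f}{(I-\Pi)(X_\bi-\overline X)} .
\]
Since $Ff$ depends only on $\Pi f$ and $\Pi'f$, the rank of $F$ is at most $(m+1)r$. By Assumption \ref{a3}, $\E\|S_0-F\|_{HS}^2\le Cr^{-2m-2q}$. With $r=\lceil\rho^{-1/s}\rceil$ and (\ref{disc}), the expected trace is at most $C\rho^{-1/s}$. Consequently
\[
\E\big(|S\chi|_N^2+\rho J(\chi)\big)\le Cb,\qquad b=\rho+(N\rho^{1/s})^{-1},
\]
and another use of (\ref{disc}) gives $|S_0\chi|_N^2=O_p(b)$.

Next, integration by parts shows that $|\ip f{e_j}|\le CJ(f)^{1/2}/j$. Hence $\E\|\chi_1\|_*^2\le C\,\E J(\chi_1)\le C$. Since $\|K^{-1}S^*\|\le\rho^{-1/2}$, we can write $\ip{\chi_2}{e_j}=z^T\boldsymbol\epsilon/N$, where $z$ depends only on the curves and $|z|_N^2\le C/(\rho j^2)$. By (\ref{short}), $\E\ip{\chi_2}{e_j}^2\le C/(N\rho j^2)$. As $N\rho\ge1$,
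\begin{equation}\label{bounded}
\E\|\chi\|^2\le\E\|\chi\|_*^2\le C .
\end{equation}
Finally,
\[
\|\chi\|_\Gamma^2\le4\ip{\widehat\Gamma\chi}\chi+R_n\|\chi\|_*^2=4|S_0\chi|_N^2+4\ip{\overline\xi}\chi^2+R_n\|\chi\|_*^2 .
\]
The theorem follows from (\ref{short}), (\ref{bounded}) and Lemma \ref{compare}.\fin

\subsection{Proof of Theorem \ref{lower}}

\subsubsection{Lemmas}

\noindent Let $\|f\|_{(q)}=\|f\|_\infty+\sup_{t\ne t'}|f(t)-f(t')|/|t-t'|^q$. Trigonometric polynomials have period $1$. We call a function \emph{even} if $f(1-t)=f(t)$, and an operator \emph{stationary} if its kernel depends only on $|t-t'|$. A centered random curve $Z$ is \emph{regular} if
\[
\E\ip Zf^4\le3\big(\E\ip Zf^2\big)^2\quad\text{for all }f\in L^2([0,1]).
\]
Regularity is preserved by bounded linear maps and by independent sums, including series that converge in mean square.

The first lemma supplies the well behaved part of our curves. Quadratic phases let us satisfy the supremum norm condition of Assumption \ref{a3} without losing a logarithm. The proof uses Weyl differencing and the classical $L^4$ counting argument of \cite{zyg}.

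\begin{lem}\label{chirp}
For each $k\ge1$ there is a regular random trigonometric polynomial $V$ with $\|V\|^2\le6k$ and $\E\|V\|_{(q)}^2\le Ck^{2q+1}$. Its covariance operator $G_k$ is stationary, has finite rank and norm $1$, and fixes every trigonometric polynomial of degree at most $k$.
\end{lem}

\noindent\textit{Proof.} Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$, and let
\[
w_j=2(1-|j|/2k)_+-(1-|j|/k)_+,\qquad j\in\Z .
\]
Then $0\le w_j\le1$, $w_j=1$ for $|j|\le k$, and $\sum_jw_j=3k$. The function $v(x)=\sum_jw_j\mathrm e(jx)$ is twice a Fej\'er kernel minus another, so its $L^1$ norm is at most $3$. With $a_0,a_1,a_2$ independent and uniform on $[0,1]$, set
\[
U(t)=\sum_jw_j\,\mathrm e(a_2j^2+a_1j+a_0+jt),\qquad V=\sqrt2\operatorname{Re}U .
\]
Then $V$ is centered, $\|V\|^2\le6k$, and $\E V(t)V(t')=\sum_jw_j^2\cos(2\pi j(t-t'))$. This gives the claims on $G_k$.

For real $f$, put $z=\int_0^1Uf$. Averaging over $a_0$ gives $\E\ip Vf^2=\E|z|^2$ and $\E\ip Vf^4=\frac32\E|z|^4$. The equations $j_1+j_2=j_3+j_4$ and $j_1^2+j_2^2=j_3^2+j_4^2$ force $\{j_1,j_2\}=\{j_3,j_4\}$. Hence $\E|z|^4\le2(\E|z|^2)^2$, and $V$ is regular.

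Expanding the square gives
\[
\|U\|_\infty^2\le\sum_{|l|<4k}\Big|\sum_jw_jw_{j+l}\,\mathrm e(2a_2lj)\Big| .
\]
For $l\ne0$ the variable $2a_2l$ is uniform modulo $1$. The expectation of the $l$-th term is then the $L^1$ norm of the convolution of $v$ with $\mathrm e(-l\,\cdot)v$, which is at most $9$. Thus $\E\|U\|_\infty^2\le75k$. Bernstein's inequality $\|V'\|_\infty\le4\pi k\|V\|_\infty$ yields $\|V\|_{(q)}\le Ck^q\|V\|_\infty$.\fin

For a nonnegative operator $\Gamma$, define
\[
Q(\Gamma,\phi)=\sup\left\{\ip\phi\zeta^2/\mu:\ \Gamma\zeta=\mu\zeta,\ \|\zeta\|=1,\ \mu>0\right\}.
\]
This measures how much a single standardized score can see of $\phi$.

\begin{lem}\label{usc}
Let $\Gamma\succeq0$ have finite rank, and let $\phi$ be in its range. Let $\Delta_l\succeq0$ with $\|\Delta_l\|\to0$. Suppose that $\zeta_l$ is a unit eigenfunction of $\Gamma+\Delta_l$ with eigenvalue $\mu_l>0$, and that $\ip\phi{\zeta_l}^2/\mu_l\ge b>0$ for all $l$. Then a subsequence of $(\mu_l,\zeta_l)$ converges to an eigenpair $(\mu,\zeta)$ of $\Gamma$ with $\mu>0$ and $\ip\phi\zeta^2/\mu\ge b$.

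In particular, if $Q(\Gamma,\phi)<b$, then $Q(\Gamma+\Delta,\phi)<b$ for all $\Delta\succeq0$ of small enough norm.
\end{lem}

\noindent\textit{Proof.} Write $\phi=\Gamma f$, so that $\ip\phi{\zeta_l}=\mu_l\ip f{\zeta_l}-\ip f{\Delta_l\zeta_l}$. Since $\ip{\zeta_l}{\Delta_l\zeta_l}\le\mu_l$, the Cauchy--Schwarz inequality gives
\[
\sqrt b\le|\ip\phi{\zeta_l}|/\sqrt{\mu_l}\le\|f\|\big(\sqrt{\mu_l}+\|\Delta_l\|^{1/2}\big).
\]
So the bounded sequence $\mu_l$ stays away from $0$. As $\zeta_l=\mu_l^{-1}(\Gamma\zeta_l+\Delta_l\zeta_l)$ and $\Gamma$ has finite rank, a subsequence converges in norm, and its limit has the stated properties. For the last claim, apply this with a number strictly between $Q(\Gamma,\phi)$ and $b$.\fin

Let $T_x$ be the nonnegative operator with kernel $\cos(x(t-t'))$.

\begin{lem}\label{spread}
Let $\Gamma\succeq0$ be stationary and of finite rank, and let $\nu>0$. Suppose that the even solutions of $\Gamma f=\nu f$ form a space of dimension $D$, containing a unit function $\phi$. For every $\varepsilon>0$ there are $x_1,\dots,x_D\in\R$ and $\eta_1,\dots,\eta_D>0$ such that
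\[
\sum_{a=1}^D\sqrt{\eta_a}\,(1+|x_a|)\le\varepsilon,\qquad Q\Big(\Gamma+\sum_{a=1}^D\eta_aT_{x_a},\,\phi\Big)<\frac2{\nu D}.
\]
\end{lem}

\noindent\textit{Proof.} Stationary operators commute with the reflection $t\mapsto1-t$. Odd eigenfunctions contribute $0$ to $Q$, and replacing any other eigenfunction by its normalized even part does not decrease the ratio. We may therefore work in the space of even functions. There $T_x=c_x\otimes c_x$ with $c_x(t)=\cos(x(t-1/2))$, and the functions $c_{2\pi j}$, $j\ge0$, form an orthonormal basis after normalization.

We split eigenfunctions off the $\nu$-eigenspace one at a time, each taking a nearly equal share of $\phi$. Let $\Gamma^{(a)}=\Gamma+\sum_{l\le a}\eta_lT_{x_l}$, let $E_a$ be its $\nu$-eigenspace, and let $P_a$ be the projection on $E_a$. We maintain three properties:
\begin{enumerate}
\item[(a)] $\dim E_a=D-a$;
\item[(b)] $\gamma_a:=\|P_a\phi\|^2/(D-a)<2/D$, if $a<D$;
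\item[(c)] every unit eigenfunction $\zeta$ of $\Gamma^{(a)}$ with eigenvalue $\mu\notin\{0,\nu\}$ satisfies $\ip\phi\zeta^2/\mu<2/(\nu D)$.
\end{enumerate}
They hold for $a=0$. Suppose they hold for some $a<D$, and consider
\[
F(x)=\ip{P_ac_x}\phi^2\big/\|P_ac_x\|^2 .
\]
This is a bounded quotient of real analytic functions whose denominator is not identically zero. So the denominator has isolated zeros, and $F$ extends continuously to $\R$. Over the orthonormal basis above, the numerators sum to $\|P_a\phi\|^2$ and the denominators sum to $D-a$. Hence $F$ takes a value at most $\gamma_a$ and a value at least $\gamma_a$, and by continuity it takes the value $\gamma_a$. We can thus choose $x=x_{a+1}$ with $P_ac_x\ne0$ and $F(x)$ so close to $\gamma_a$ that
\begin{equation}\label{share}
F(x)<\frac2D\qquad\text{and, if }a+1<D,\qquad\frac{(D-a)\gamma_a-F(x)}{D-a-1}<\frac2D .
\end{equation}
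Put $z=P_ac_x/\|P_ac_x\|$, and let $\eta>0$. If $(\Gamma^{(a)}+\eta T_x)f=\nu f$, applying $P_a$ gives $\ip{c_x}fP_ac_x=0$. So $\ip{c_x}f=0$ and $f\in E_a$. The converse is clear. For every $\eta>0$, the new eigenspace $E_{a+1}$ is therefore the orthogonal complement of $z$ in $E_a$. This gives (a), and (b) follows from (\ref{share}).

Suppose that (c) failed for $\Gamma^{(a)}+\eta T_x$ along a sequence $\eta\to0$. Since $\Gamma^{(a)}\succeq\Gamma$ and the ranks are finite, $\phi$ is in the range of $\Gamma^{(a)}$. Lemma \ref{usc} gives a limiting eigenpair $(\mu,\zeta)$ of $\Gamma^{(a)}$ with $\mu>0$ and ratio at least $2/(\nu D)$. By (c) at step $a$, we have $\mu=\nu$. The approximating eigenfunctions have eigenvalues different from $\nu$, so they are orthogonal to $E_{a+1}$. Hence $\zeta=\pm z$, whose ratio is $F(x)/\nu<2/(\nu D)$, a contradiction.

So every sufficiently small $\eta_{a+1}$ is admissible, and we take one with $\sqrt{\eta_{a+1}}(1+|x_{a+1}|)\le\varepsilon/D$. At the end $E_D=\{0\}$. The supremum defining $Q$ is attained because the rank is finite, so (c) proves the lemma.\fin

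\subsubsection{Construction of the field}\label{construction}

\noindent The construction has two versions:
\begin{align*}
\text{spatial:}&\quad\psi(N)=\varphi_N,&&L(N)=\lfloor N^{1/(\theta+d)}\rfloor;\\
\text{independent:}&\quad\psi(N)=N^{-(2q+1)/2},&&L(N)=1.
\end{align*}
It proceeds in stages, and is either stopped after stage $1$ or continued forever. All random ingredients are drawn independently. We take $\beta_0=0$ and i.i.d.\ errors with density $\cos^2(\pi y/2)$ on $[-1,1]$. The $\sigma_{h,\bi}$ are uniform random signs, and $c_*\in(0,1/6]$ is a small constant.

At stage $0$, let $X^0_\bi$ be the constant curve $\sigma_{0,\bi}$, with covariance $\Gamma_0=T_0$. At stage $h\ge1$, the sum of the previous terms has a stationary covariance $\Gamma_{h-1}$ of finite rank, and positive numbers $\varepsilon_l$, $1\le l<h$, have been fixed. We take the following steps.

\medskip
\noindent\emph{Step 1: the hidden direction.} Choose an even trigonometric polynomial $\phi_h$ of norm $1$ in the kernel of $\Gamma_{h-1}$. For $h=1$, take $\phi_1(t)=\sqrt2\cos(2\pi t)$.

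\medskip
\noindent\emph{Step 2: the scale.} Choose an integer $n_h$, and put
\[
N_h=n_h^d,\qquad k_h=\lceil2^hN_h^{1/2}\rceil,\qquad\nu_h=c_*32^{-h}\psi(N_h),\qquad L_h=L(N_h).
\]
We require $k_h\ge\max(\deg\phi_h,\,2\operatorname{rank}\Gamma_{h-1})$. For $h\ge2$ we also require $n_h>n_{h-1}$, $\nu_h\le2^{-h-1}\min_{l<h}\varepsilon_l$ and, in the spatial version, $L_h\ge2L_{h-1}$. Every $n_1\ge1$ is admissible, and so is every large enough $n_h$. Since $2q+1<3$,
\begin{equation}\label{size}
\nu_hk_h^{2q+1}\le8c_*4^{-h}.
\end{equation}

\noindent\emph{Step 3: the rare clusters.} Mark the sites of $\Z^d$ independently with probability $\tau_h=2^{-d-3}/N_h$. Let $B_{h,\bi}$ be the indicator that the cube $\bi+\{0,\dots,L_h-1\}^d$ contains a mark, and let $\varpi_h=\E B_{h,\bi}$. Since $L_h\le n_h$,
\begin{equation}\label{rare}
\tfrac12\tau_hL_h^d\le\varpi_h\le\tau_hL_h^d,\qquad\p(B_{h,\bi}=0\text{ for all }\bi\in\mathcal I_{n_h})\ge\tfrac78 .
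\end{equation}
In the spatial version it follows that $c\,\varphi_{N_h}\le\varpi_h\le L_h^{-\theta}$.

\medskip
\noindent\emph{Step 4: the spreading.} Put $\Gamma_h'=\Gamma_{h-1}+\nu_hG_{k_h}$. The even trigonometric polynomials of degree at most $k_h$ in the kernel of $\Gamma_{h-1}$ satisfy $\Gamma_h'f=\nu_hf$. They form a space of dimension at least $k_h/2$, which contains $\phi_h$. Lemma \ref{spread} gives $\Delta_h=\sum_a\eta_aT_{x_a}$ such that $\Gamma_h=\Gamma_h'+\Delta_h$ satisfies $Q(\Gamma_h,\phi_h)<4/(\nu_hk_h)$. With phases $\Theta_{h,a,\bi}$ uniform on $[0,2\pi]$, the curve
\[
Z_{h,\bi}(t)=\sum_a\sqrt{2\eta_a}\cos(x_at+\Theta_{h,a,\bi})
\]
is regular and has covariance $\Delta_h$. We take $\varepsilon$ in Lemma \ref{spread} so small that $\|Z_{h,\bi}\|_{(q)}^2\le\nu_h/(2N_h)$ always. Then $\|\Delta_h\|\le\nu_h/(2N_h)$. By Lemma \ref{usc}, we can fix $\varepsilon_h\in(0,1/(2N_h)]$ such that the bound on $Q$ survives the addition to $\Gamma_h$ of any nonnegative operator of norm at most $\varepsilon_h$.

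\medskip
\noindent\emph{Step 5: the new term.} Let $V_{h,\bi}$ be copies of the curve of Lemma \ref{chirp} with $k=k_h$, and set
\begin{equation}\label{term}
X^h_\bi=\sqrt{\nu_h}\left\{V_{h,\bi}-\ip{V_{h,\bi}}{\phi_h}\phi_h+\frac{\sigma_{h,\bi}B_{h,\bi}}{\sqrt{\varpi_h}}\,\phi_h\right\}+Z_{h,\bi}.
\end{equation}
Because $G_{k_h}\phi_h=\phi_h$, the expression in braces still has covariance $G_{k_h}$. So $\sum_{l\le h}X^l_\bi$ has covariance $\Gamma_h$, which is stationary and of finite rank. We call the summand containing $B_{h,\bi}$ the \emph{rare term} of stage $h$.

\medskip
Finally, put $X_\bi=\sum_{h\ge0}X_\bi^h$.

\begin{lem}\label{field}
For $c_*$ small enough, the series converges, and for $\|\beta\|_W\le1$ the spatial version belongs to $\mathcal P^\circ$. The independent version is i.i.d.\ and meets the same conditions, except possibly Assumption \ref{a7}. In both versions, if $n=n_h$ and $\beta-\beta'=2\gamma\phi_h$ with $0<\gamma\le1/16$, then every estimator satisfies
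\begin{equation}\label{two}
\tfrac12\p_\beta\left(\|\widetilde\beta-\beta\|_\Gamma^2\ge\gamma^2\nu_h\right)+\tfrac12\p_{\beta'}\left(\|\widetilde\beta-\beta'\|_\Gamma^2\ge\gamma^2\nu_h\right)\ge\tfrac13 .
\end{equation}
\end{lem}

\subsubsection{Proofs}

\noindent\textbf{Proof of Lemma \ref{field}.}

\smallskip
\noindent\emph{Assumptions \ref{a2}, \ref{a3}, \ref{a7} and \ref{a8}.} We have $\|\phi_h\|_\infty^2\le2k_h+1$, so $\|\phi_h\|_{(q)}^2\le Ck_h^{2q+1}$ by Bernstein's inequality. Both coefficients of $\phi_h$ inside the braces of (\ref{term}) have second moment $1$. Lemma \ref{chirp} and (\ref{size}) give
\[
\E\|X^h_\bi\|_{(q)}^2\le Cc_*4^{-h},\qquad h\ge1 .
\]
The series therefore converges in H\"older norm, almost surely and in mean square, and $\E\|X\|_{(q)}^2\le C$. This gives Assumption \ref{a2}, since $\kappa\le q$. It also gives Assumption \ref{a3}, with $\mathcal L_r$ the step functions on $r$ equal intervals. In the spatial version,
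\[
\|X_\bi^h\|^2\le C(\nu_hk_h+\nu_h/\varpi_h)\le C4^{-h},
\]
which gives Assumption \ref{a7}.

The covariance $\Gamma$ has a kernel $g(|t-t'|)$ with $|g-1|\le\sum_{h\ge1}\E\|X^h_\bi\|_\infty^2\le1/2$ for small $c_*$. Conditionally on the family $B$ of all the indicators, the curves at distinct sites are independent and centered. Hence they are uncorrelated, and Assumption \ref{a8} holds.

\smallskip
\noindent\emph{Assumptions \ref{a5} and \ref{a6}.} Only the mixing bound in the spatial version needs proof. Let $u\ge1$, and delete from $X_\bi$ the rare terms of the stages with $\sqrt d\,L_h>u$. For the other stages, the cubes attached to $\bi$ and $\bj$ are disjoint whenever $\|\bj-\bi\|_2\ge u$. So the modified curve, together with $\epsilon_\bi$, is independent of the family of observations at all such $\bj$. It differs from $X_\bi$ with probability at most
\[
\sum_{h:\,L_h>u/\sqrt d}L_h^{-\theta}\le Cu^{-\theta},
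\]
since the $L_h$ grow geometrically. The coefficient $\alpha_{1,\infty}(u)$ is at most twice this probability.

\smallskip
\noindent\emph{Assumption \ref{a4}.} For $l>h$ we have $\|\Gamma_l-\Gamma_{l-1}\|\le2\nu_l\le2^{-l}\varepsilon_h$. So $\Gamma-\Gamma_h$ is nonnegative, of norm at most $\varepsilon_h$, and Step 4 yields
\begin{equation}\label{final}
Q(\Gamma,\phi_h)<\frac4{\nu_hk_h},\qquad\|\Gamma-\Gamma_h'\|\le\frac1{N_h}.
\end{equation}
Moreover, by (\ref{rare}) and the choice of $k_h$,
\[
\Sigma:=\sum_{h\ge1}\frac{L_h^d}{\varpi_hk_h^2}\le\sum_{h\ge1}\frac2{\tau_hk_h^2}\le2^{d+4}\sum_{h\ge1}4^{-h}\le C .
\]
Let $\zeta,\zeta'$ be any unit eigenfunctions of $\Gamma$, with eigenvalues $\mu,\mu'$. We may assume $\mu,\mu'>0$, since a score with eigenvalue $0$ vanishes almost surely. By (\ref{final}), $\nu_h\ip{\phi_h}\zeta^2\le4\mu/k_h$, and likewise for $\zeta'$. The curve $X$ is the independent sum of a regular curve and of the rare terms. Hence
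\[
\E\ip X\zeta^4\le3\mu^2+\sum_h\frac{\nu_h^2\ip{\phi_h}\zeta^4}{\varpi_h}\le(3+16\Sigma)\mu^2 .
\]
For arbitrary $n$, let $A=N^{-1}\sum_{\bi\in\mathcal I_n}\ip{X_\bi}\zeta\ip{X_\bi}{\zeta'}$. Conditional independence and the Cauchy--Schwarz inequality give $\E\Var(A\,|\,B)\le(3+16\Sigma)\mu\mu'/N$. Also, up to an additive constant,
\[
\E(A\,|\,B)=\sum_h\nu_h\ip{\phi_h}\zeta\ip{\phi_h}{\zeta'}\,\overline B_h/\varpi_h,
\]
where $\overline B_h$ is the average of $B_{h,\bi}$ over $\mathcal I_n$. These averages are independent, and $\Var\overline B_h\le(2L_h)^d\varpi_h/N$. Thus $\Var\E(A\,|\,B)\le2^{d+4}\Sigma\mu\mu'/N$. This proves Assumption \ref{a4} for every eigenbasis. None of the constants so far depends on the choice of the $n_h$, and we take $M_0$ larger than all of them.

\smallskip
\noindent\emph{Inequality (\ref{two}).} The square root of the noise density is absolutely continuous, with a derivative of $L^2$ norm $\pi/2$. A shift by $y$ therefore has Hellinger distance at most $\pi|y|/2$. The squared Hellinger distance is subadditive over products, and the Hellinger distance dominates total variation. So, given the curves, the total variation distance between the laws of the responses under two slopes is at most
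\begin{equation}\label{tv}
\frac\pi2\Big(\sum_{\bi\in\mathcal I_n}\ip{X_\bi}{\beta-\beta'}^2\Big)^{1/2}.
\end{equation}
Since $\Gamma_{h-1}\phi_h=0$, the sum of the terms before stage $h$ is almost surely orthogonal to $\phi_h$. On the event in (\ref{rare}) we thus have, for all $\bi\in\mathcal I_{n_h}$,
\[
\ip{X_\bi}{\phi_h}=\Big\langle Z_{h,\bi}+\sum_{l>h}X^l_\bi,\ \phi_h\Big\rangle .
\]
By (\ref{final}), the right side has second moment $\ip{(\Gamma-\Gamma_h')\phi_h}{\phi_h}\le1/N_h$. The total variation distance between the two laws of the whole sample is therefore at most $1/8+\pi\gamma\le1/3$. On the other hand, $\|\beta-\beta'\|_\Gamma\ge2\gamma\sqrt{\nu_h}$, so at least one of the two events in (\ref{two}) occurs for each sample. Their probabilities thus sum to at least $1-1/3$.\fin

\noindent\textbf{Proof of Theorem \ref{lower}.} Suppose first that $r_N=\varphi_N$. Use the spatial version with $n_1=n$, stopped after stage $1$. Apply (\ref{two}) to the slopes $\pm\gamma\phi_1$, with $\gamma=1/(16\|\phi_1\|_W)$. Since $\nu_1=c_*\varphi_N/32$, the result follows.

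Suppose now that $r_N=N^{-s/(s+1)}$. We use Assouad's standard argument, as in \cite{cj}, and only have to carry it out within $\mathcal P^\circ$. Let $k=\lceil N^{1/(s+1)}\rceil$ and $\nu=c_*k^{-2q-1}$. Take i.i.d.\ curves $X_\bi=\sigma_{0,\bi}+\sqrt\nu\,V_\bi$, with $V_\bi$ as in Lemma \ref{chirp}, and keep the same noise. These curves are regular, which gives Assumption \ref{a4} in every eigenbasis. The other conditions on the curves follow as above.

For $\varsigma\in\{-1,1\}^k$, put
\[
\beta_\varsigma(t)=\gamma\sum_{j=1}^k\varsigma_j\sqrt2\cos(2\pi jt),\qquad\gamma=c_1k^{-m-1/2}.
\]
For small $c_1$ we have $\|\beta_\varsigma\|_W\le1$. By (\ref{tv}), changing one sign changes the law of the sample by at most $\pi\gamma\sqrt{N\nu}\le\pi c_1\le1/3$ in total variation. Estimate $\varsigma_j$ by the sign of the corresponding coefficient of $\widetilde\beta$, and let $H$ be the number of errors. Under a uniform choice of $\varsigma$, each sign is wrong with probability at least $1/3$. So $\E_\varsigma H\ge k/3$ for some $\varsigma$, and since $H\le k$ we get $\p_\varsigma(H\ge k/9)\ge1/4$. The cosines are eigenfunctions of $\Gamma$ with eigenvalue $\nu$. On this event, therefore,
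\[
\|\widetilde\beta-\beta_\varsigma\|_\Gamma^2\ge\nu\gamma^2H\ge ck^{-s}\ge cN^{-s/(s+1)} .
\]
\fin

\subsection{Proof of Theorem \ref{fixed}}

\noindent Run all the stages of Section \ref{construction}, in the spatial version for (i) and in the independent version for (ii). The function $\phi_h$ is chosen before $n_h$. We can therefore put
\[
\gamma_h=2^{-h-4}\Big/\max_{0\le j\le m+h}\|\phi_h^{(j)}\|_\infty\le\frac1{16},
\]
and then take $n_h$ so large that $\omega_{n_h}\le c_*32^{-h}\gamma_h^2$. This means that $\omega_{n_h}\psi(N_h)\le\gamma_h^2\nu_h$. The law of $(X_\bi,\epsilon_\bi)$ is now fixed.

For every sequence of signs $\varsigma$, the function $\beta_\varsigma=\sum_h\varsigma_h\gamma_h\phi_h$ is infinitely differentiable, and $\|\beta_\varsigma\|_W\le1$. Given the estimators, put
\[
F_h(\varsigma)=\p_{\beta_\varsigma}\left(\|\widetilde\beta_{n_h}-\beta_\varsigma\|_\Gamma^2\ge\omega_{n_h}\psi(N_h)\right).
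\]
We conclude by the usual randomization for individual lower bounds \cite[Chapter 3]{gkkw}. Let the signs be independent and uniform. Conditioning on all of them except $\varsigma_h$ and applying (\ref{two}) gives $\E F_h\ge1/3$. Since $F_h\le1$, Fatou's lemma yields $\E\limsup_hF_h\ge1/3$. Hence $\limsup_hF_h(\varsigma)\ge1/3$ for some $\varsigma$.\fin

\subsection{Proof of Theorem \ref{pred}}

\noindent With $\chi=\widehat\beta-\beta$, the prediction error equals $z+\ip\chi{\xi_{\bi_0}}$, where
\[
z=\widehat\beta_0-\beta_0+\ip\chi{\E X}=\overline\epsilon-\ip\chi{\overline\xi}.
\]
The variable $z$ is a function of $(\widehat\beta_0,\widehat\beta)$, and $z^2=O_p(1/N)$ by (\ref{short}) and (\ref{bounded}). Let $\Omega_A$ be the event $\{\|\chi\|_\Gamma^2\le Ar_N,\ \|\chi\|^2\le A\}$, which is determined by $\widehat\beta$. By Theorem \ref{upper} and (\ref{bounded}), its probability tends to $1$ uniformly as $A\to\infty$. Apply (\ref{cov}) in the space of Hilbert--Schmidt operators, to $\mathbf 1_{\Omega_A}\,\chi\otimes\chi$ and $\xi_{\bi_0}\otimes\xi_{\bi_0}$. This gives
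\[
\E\left(\mathbf 1_{\Omega_A}\ip\chi{\xi_{\bi_0}}^2\right)\le Ar_N+CA\,\delta_n^{-\theta}.
\]
Markov's inequality, applied to $\mathbf 1_{\Omega_A}\E(\ip\chi{\xi_{\bi_0}}^2\,|\,\widehat\beta_0,\widehat\beta)$, proves the upper bound.

For the lower bound, use the models in the proof of Theorem \ref{lower}. In the first one, $r_N=\varphi_N\le N^{-\theta/(\theta+d)}$, so $\delta_n\ge\sqrt d\,L_1$ and $X_{\bi_0}$ is independent of the sample. In the second one, all sites are independent. In both cases $\E X=0$ and $\beta_0=0$, so
\[
\mathcal E(\widetilde\beta_0,\widetilde\beta)=\widetilde\beta_0^{\,2}+\|\widetilde\beta-\beta\|_\Gamma^2\ge\|\widetilde\beta-\beta\|_\Gamma^2 ,
\]
and the bounds proved there apply.\fin

\begin{thebibliography}{99}

\bibitem{acn} Ab\'el\`es B, Clerico E, Neu G. Generalization bounds for mixing processes via delayed online-to-PAC conversions. arXiv:2406.12600.

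\bibitem{ad} Agarwal A, Duchi JC. The generalization ability of online algorithms for dependent data. IEEE Trans. Inform. Theory 2013; 59:573--587.

\bibitem{aw} Ahlswede R, Winter A. Strong converse for identification via quantum channels. IEEE Trans. Inform. Theory 2002; 48:569--579.

\bibitem{bdn} Bouka S, Dabo-Niang S, Nkiet GM. On estimation and prediction in spatial functional linear regression model. arXiv:1908.02143, 2019.

\bibitem{cy} Cai TT, Yuan M. Minimax and adaptive prediction for functional linear regression. J. Amer. Statist. Assoc. 2012; 107:1201--1216.

\bibitem{cj} Cardot H, Johannes J. Thresholding projection estimators in functional linear models. J. Multivariate Anal. 2010; 101:395--408.

\bibitem{cks} Crambes C, Kneip A, Sarda P. Smoothing splines estimators for functional linear regression. Ann. Statist. 2009; 37:35--72.

\bibitem{dp} Dehling H, Philipp W. Almost sure invariance principles for weakly dependent vector-valued random variables. Ann. Probab. 1982; 10:689--701.

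\bibitem{gss} Gupta N, Sivananthan S, Sriperumbudur BK. Optimal rates for functional linear regression with general regularization. arXiv:2406.10005.

\bibitem{gkkw} Gy\"orfi L, Kohler M, Krzy\.zak A, Walk H. A Distribution-Free Theory of Nonparametric Regression. Springer; 2002.

\bibitem{kxcw} Kumar S, Xu H, Cho H, Wang D. Estimation and inference for change points in functional regression time series. arXiv:2405.05459.

\bibitem{nag} Nagaraj D, Wu X, Bresler G, Jain P, Netrapalli P. Least squares regression with Markovian data: fundamental limits and algorithms. Advances in Neural Information Processing Systems 33; 2020.

\bibitem{sl} Sun Z, Lin SB. Distributed learning with dependent samples. arXiv:2002.03757.

\bibitem{trw} Tsuda K, R\"atsch G, Warmuth MK. Matrix exponentiated gradient updates for on-line learning and Bregman projection. J. Mach. Learn. Res. 2005; 6:995--1018.

\bibitem{zyg} Zygmund A. On Fourier coefficients and transforms of functions of two variables. Studia Math. 1974; 50:189--201.

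\end{thebibliography}

\end{document}
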